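# Compressing Nearest Neighbor Graphs within a Logarithmic Factor of the Best Intra- and Inter-Graph Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A nearest neighbor graph can be compressed by clustering its vertices and storing a low-rank matrix inside each cluster and a sparse matrix between clusters. The error bounds for this scheme take the clustering as given. We show how to choose it when the number of clusters is free. First, for every weighted $t$ nearest neighbor graph, a randomized polynomial-time algorithm minimizes squared Frobenius error plus a given multiple of memory to within a factor $O(\log 2t)$. The comparison is with all clusterings, all ranks and all sparse parts, and the factor does not depend on the number or dimension of the samples. Second, for any matrix, we find diagonal blocks of rank at most $2r$ whose squared error is within $O(\log 2r)$ of the best possible with blocks of rank $r$. Third, for fixed rank with oversampling, we give a near-linear time algorithm with polylogarithmic loss and an inverse-polynomial additive error. Finally, a factor $o(\log t)$ in the first result would improve the best known approximation for minimum multicut, and every constant factor is Unique Games hard.

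**Index Terms**—Graph approximation, nearest neighbor graph, intra-graph, inter-graph, ridge leverage score, approximation algorithm

## 1 Introduction

Spectral clustering and manifold learning usually start from a $t$ nearest neighbor ($t$-NN) graph, and on large datasets even this sparse graph is expensive to keep. Shao, Wu and Fu [1] asked how much further it can be compressed. They cluster the samples by $k$-means and split the graph in two. The *intra-graph* consists of the diagonal blocks, each stored at low rank. The *inter-graph* consists of the remaining entries and stays sparse.

The quality of this representation depends on the partition, which [1] studies by experiment. Its intra-graph bound is stated in terms of the singular values of whichever blocks $k$-means produced. It therefore leaves open whether another partition would give a much smaller error with the same memory. We study this optimization problem for the following class of inputs.

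**Definition 1.** *Let $V=\{1,\dots,m\}$. An $m\times m$ matrix $A$, given with lists $N(i)\subseteq V$ of size at most $t$, is a $t$-neighbor matrix if every nonzero $A_{ij}$ satisfies either $j\in N(i)$, or $i\in N(j)$ and $|A_{ij}|\le |A_{ji}|$.*

The class contains directed $t$-NN graphs with arbitrary weights, their symmetrizations, and their degree normalizations $D^{-1/2}AD^{-1/2}$. With $t=m$ it contains every square matrix.

The difficulty is that rank is not a sum of contributions from vertices or edges. A huge cluster can have rank one, and a few misplaced vertices can dominate its spectrum. We show that ridge leverage scores nevertheless yield *linear* inequalities that hold for every clustering and are strong enough to round. Our contributions are as follows.

- *First*, we approximate the best tradeoff between error and memory within $O(\log 2t)$ for every $t$-neighbor matrix (Theorem 1). Storing or dropping each entry separately can lose a factor $t$.
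- *Second*, we approximate the best block diagonal matrix with rank-$r$ blocks, over all partitions. The factor is $O(\log 2r)$ using rank $2r$, and $O(r\log 2r)$ using rank $r$ (Theorem 2).
- *Third*, for fixed rank $r$ and oversampling $p$, we find a partition in near-linear time (Theorem 3). Its benchmark is the intra-graph error of any partition plus $\varepsilon$ times that partition's inter-graph cost. Up to a small additive term, our intra-graph error is within $(1+\varepsilon)(1+r/p)$ of the benchmark, and our inter-graph cost is within a polylogarithmic factor of it.
- *Finally*, we show that the first problem is at least as hard to approximate as minimum multicut (Theorem 4).

Throughout, the number of clusters is unrestricted, error is measured in the Frobenius norm, and memory is counted in words.

## 2 Related Work

Clustered low-rank approximation was introduced by Savas and Dhillon [2], and developed for kernels in [3] and for $t$-NN graphs in [1]. These methods choose a partition by a surrogate objective and then apply low-rank approximation, such as the randomized method of [4]. Parshakova et al. [5] optimize partitions and ranks together for a multilevel format, using heuristics. To our knowledge, no earlier method has a worst-case guarantee against the best partition for blocks of general rank.

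The closest guarantee is due to Charikar and Hu [6]. They obtain constant factors for nonnegative matrices approximated by disjoint *rank-one* blocks, including the factor 15 when the number of blocks is free. Their problem is a soft form of correlation clustering [7]. Theorem 2 treats every rank and arbitrary signs, although unlike [6] it cannot prescribe the number of blocks. Convex programs recover clusters or low-rank blocks under planted models [8], [9], whereas we assume no model.

Ridge leverage scores and their monotonicity come from randomized linear algebra [10], [11], as does the log-determinant potential in Section 4.3 [12]. Low-rank fitting with outlying points, a one-cluster relative of our problem, is studied in [13], [14].

We also borrow several tools from combinatorial optimization: spreading metrics [15], the random partition of Calinescu, Karloff and Rabani [16], the round-or-cut method [17], and primal-dual covering [18]. Lee [19] used the first two to cut a graph into pieces of bounded size, with a ratio independent of the size of the graph. Our clusters have unbounded size, so we need a packing bound derived from rank instead.

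## 3 Framework

We first define the objective, then the linear inequalities, and then the two algorithms. Table 1 lists the notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $A_S$ | Principal submatrix of $A$ on $S\subseteq V$ |
| $T_\ell(B)$ | $\sum_{j>\ell}\sigma_j(B)^2$, the least squared error at rank $\ell\ge0$ |
| $x(S)$ | $\sum_{i\in S}x_i$ |
| $\mathrm{cut}_w(\mathcal P)$ | Sum of $w_{ij}$ over ordered pairs separated by the partition $\mathcal P$ |
| $\mathrm{Ball}(c,\delta)$ | $\{i: d_{ci}\le\delta\}$ |
| $H_Q$ | $1+1/2+\dots+1/Q$ |

### 3.1 Graph Partition and Representation

**Definition 2.** *A representation consists of a partition $\mathcal P$ of $V$, integers $r_S\ge0$ for $S\in\mathcal P$, and a matrix $\hat A$ with $\operatorname{rank}\hat A_S\le r_S$. Its size is $\sum_S r_S|S|$ plus the number of nonzero entries of $\hat A$ outside the diagonal blocks. At price $\mu>0$, its cost is*
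$$\|A-\hat A\|_F^2+\mu\cdot\mathrm{size}.$$

One unit of size is two words: either an entry of each factor, or the index and value of a sparse entry. We omit the $O(m)$ words for cluster labels and row pointers. Every output of the method of [1] is a representation in this sense.

Once the partition and ranks are fixed, the best blocks are truncated SVDs. Each inter-graph entry is then either dropped at cost $A_{ij}^2$ or stored at cost $\mu$. With $w_{ij}=\min(A_{ij}^2,\mu)$, the cost becomes
$$\mathrm{cut}_w(\mathcal P)+\sum_{S\in\mathcal P}\big(T_{r_S}(A_S)+\mu r_S|S|\big).\tag{1}$$

Associate a point $(d,e,\rho)$ with each partition and choice of ranks. Put $d_{ij}=1$ if $i$ and $j$ are separated, and $d_{ij}=0$ otherwise. For $i\in S$, put $\rho_i=r_S$, and let $e_i$ be the squared norm of row $i$ of the residual of the truncated SVD of $A_S$. Then (1) equals
$$\Lambda=\sum_{i,j}w_{ij}d_{ij}+\sum_i(e_i+\mu\rho_i).\tag{2}$$

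If $A$ is a $t$-neighbor matrix, then $A_S$ has at most $2t|S|$ nonzero entries. A cluster with $r_S>2t$ can thus be replaced by singletons, storing all these entries, at smaller cost. We may therefore assume $r_S\le 2t$.

We treat two problems together. Setting I is the problem above. Setting II drops the inter-graph and fixes all reference ranks at $r$, so that (1) is just the squared error. A *fractional point* consists of a pseudometric $d$ with values in $[0,1]$, a vector $e\ge0$, and a vector $\rho$ in the range given in Table 2.

**TABLE 2. Parameters of the two settings**

| | Setting I | Setting II |
|---|---|---|
| Price in (1) and (2) | $\mu$ | $0$ |
| $w_{ij}$ | $\min(A_{ij}^2,\mu)$ | $A_{ij}^2$ |
| $w'_{ij}$ | $w_{ij}$ if $j\in N(i)$, else $0$ | $w_{ij}$ |
| Range of $\rho_i$ | $[0,2t]$ | $\{r\}$ |
| Output rank $\ell_c$ | $\lfloor4\rho_c\rfloor$ | $r+p$ |
| Radius $\delta$ | $1/8$ | $(2p+1)/(8(r+p)+4)$ |
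| Packing bound $Q$ | $16t(2t+1)^2$ | $2(r+p)$ |

In both settings $w'_{ij}\le w_{ij}\le A_{ij}^2$, $\mathrm{cut}_w\le2\,\mathrm{cut}_{w'}$, and
$$\rho_c\le(1-4\delta)(\ell_c+\tfrac12).\tag{3}$$

### 3.2 Intra-Graph Approximation

Let $B$ be a matrix with rows $B_i$, and let $\lambda>0$. The ridge leverage scores of its rows and columns are
$$\varphi_i=B_i(B^\top B+\lambda\,\mathrm{Id})^{-1}B_i^\top,\qquad \psi_j=1-\lambda\big[(B^\top B+\lambda\,\mathrm{Id})^{-1}\big]_{jj}.\tag{4}$$
By the SVD, transposing $B$ exchanges $\varphi$ and $\psi$. Both families are nonnegative, and each sums to
$$R_\lambda(B)=\sum_j\frac{\sigma_j(B)^2}{\sigma_j(B)^2+\lambda}.$$

Given a vertex $c$, sets $I,J\subseteq V$ and positive weights $y_i$, take $B=(\sqrt{y_i}A_{ij})_{i\in I,j\in J}$. Our basic inequality is
$$\sum_{i\in I}\varphi_i d_{ci}+\sum_{j\in J}\psi_jd_{cj}+\rho_c+\frac1\lambda\sum_{i\in I}y_ie_i\ \ge\ R_\lambda(B).\tag{5}$$
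It is linear in $(d,e,\rho)$. Informally, each significant direction of $B$ must be separated from $c$, paid for in rank, or paid for in error.

Let $W_i=\sum_jw'_{ij}$. We use only the weights $y_i=1$, or $y_i=1/W_i$ on vertices with $W_i>0$. For rational input, $B^\top B$ and all coefficients of (5) are then rational when $\lambda$ is. The nonzero eigenvalues of $B^\top B$ have polynomially bounded logarithms. Hence there is an $L$, polynomial in the input length, such that the grid $\mathcal G=\{2^j:|j|\le L\}$ covers all the scales used below.

To *test* $(c,I,J,y)$ means to check (5) for every $\lambda\in\mathcal G$.

### 3.3 Inter-Graph Approximation

Call a vertex $i$ *anchored* if $W_i>0$ and
$$e_i+\sum_jw'_{ij}d_{ij}\le\delta W_i/100.\tag{6}$$
The fractional point already pays for the edges of all other vertices, up to a factor $100/\delta$. Algorithm 1 therefore protects only the edges of anchored vertices.

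**Algorithm 1. Rounding a Fractional Point**

*Input:* A fractional point of value $\Lambda$.
*Output:* A partition with ranks, or the violated inequality of the first failed test.

1. Choose a maximal set $\mathcal N$ of anchored vertices with pairwise distances greater than $\delta/4$. For $u\in\mathcal N$, let $J_u=\{j:w'_{uj}>0,\ d_{uj}\le\delta/8\}$.
2. For each $c\in V$, let $I_c=\mathcal N\cap\mathrm{Ball}(c,3\delta/4)$.
   - In Setting I, join distinct $u,u'\in I_c$ if row $u$ of $A$ has a nonzero entry in $J_{u'}$, or vice versa. Let $I$ be the independent set found by the minimum-degree greedy rule.
   - In Setting II, let $I=I_c$.

   If $I\ne\emptyset$, test $(c,I,\bigcup_{u\in I}J_u,y)$ with $y_u=1/W_u$.
3. Draw a radius uniformly from $[\delta/4,\delta/2]$ and a random order of $\mathcal N$. Assign each vertex to the first point of $\mathcal N$ within that radius, and make unassigned vertices singletons. Repeat until $\mathrm{cut}_w(\mathcal P)\le16(H_Q+25)\Lambda/\delta$.
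4. In each cluster $S$, choose $c\in S$ with the least $\rho_c$. Test $(c,S,S,1)$ and give $S$ the rank $\ell_c$.

Our second algorithm avoids linear programming by working on a tree. It uses the following result.

**Fact 1** ([20], with [21, Corollary 3.4]). *Let $G$ be a connected undirected graph on $m$ vertices whose weights have polynomially bounded ratio, and let $\partial(S)$ be the weight leaving $S$. In near-linear time one can construct, with high probability, a rooted tree of height $h=O(\log m)$ whose leaves are the vertices, with the following property. Give each tree edge $v$ the capacity $\mathrm{cap}(v)=\partial(\text{leaves below }v)$. Then every vertex set $S$ can be separated from its complement by tree edges of total capacity at most $\alpha\,\partial(S)$, where $\alpha=O(\log^4m)$.*

Normalize $\|A\|_F=1$, take any costs $0\le w_{ij}\le A_{ij}^2$, and let $\zeta$ be a sufficiently small inverse power of $m$. Let $G$ consist of the undirected off-diagonal support of $A$ and a spanning path, with weights $w_{ij}+w_{ji}+\zeta$.

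For $\ell=r+p$ and $X\subseteq V$, define
$$f(X)=T_\ell(A_X),\qquad\lambda(X)=f(X)/\ell,\qquad b_i=\lambda(X)(\varphi_i+\psi_i),\tag{7}$$
where the scores are those of $A_X$ at $\lambda(X)$. Put $b=0$ if $f(X)=0$. Lemma 5 computes estimates $b_i\le\tilde b_i\le Cb_i$ for an absolute constant $C$. Set $\beta=\varepsilon/(2\alpha)$ and $\gamma=\varepsilon p/(8C\ell)$.

**Algorithm 2. Graph Partition by Loading a Tree**

Build the tree of Fact 1. Each edge $v$ starts with load zero and is *full* at load $\beta\,\mathrm{cap}(v)$. The whole tree starts with clock $\theta=0$. While some unretired component has a nonempty leaf set $X$ and clock $\theta<1$, perform the following round on it.

1. Compute $\tilde b$ for $X$. If $\tilde b(X)\le\zeta$, retire the component and end the round.
2. Give each edge of the component a rate equal to the $\tilde b$-weight of the leaves of $X$ below it. Let $s_i$ be the time until some edge between leaf $i$ and the top of the component becomes full, or $\infty$ if none does.
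3. Let $\Delta$ be the least time with $\tilde b(\{i:s_i\le\Delta\})\ge\gamma\tilde b(X)$, or $1-\theta$ if that is smaller.
4. Load the edges for time $\Delta$, stopping each one when it is full. Delete the full edges and give every resulting piece the clock $\theta+\Delta$.

Return the nonempty leaf sets of the components.

## 4 Theoretical Analysis

### 4.1 Error Bound of Intra-Graph

Write $D_\lambda(B)=\ln\det(\mathrm{Id}+B^\top B/\lambda)$.

**Lemma 1.** *Let $B'$ be obtained from $B$ by deleting the rows $I_0$ and the columns $J_0$. With the scores of $B$, and any integer $\ell\ge0$:*

*(a) $R_\lambda(B')\ge R_\lambda(B)-\varphi(I_0)-\psi(J_0)$.*

*(b) $D_\lambda(B')\le D_\lambda(B)-\max\{\varphi(I_0),\psi(J_0)\}$.*

*(c) $R_\lambda(B)\le\ell+T_\ell(B)/\lambda$.*

*(d) If $T_\ell(B)\ge\ell\lambda$, then $R_\lambda(B)\ge\ell$. If $T_\ell(B)\ge(2\ell+1)\lambda$, then $R_\lambda(B)\ge\ell+\frac12$.*

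**Proof.** Deleting rows increases $(B^\top B+\lambda\,\mathrm{Id})^{-1}$ in the semidefinite order. By (4), the surviving row scores do not decrease and the column scores do not increase. So deleting $I_0$ lowers $R_\lambda$ by at most $\varphi(I_0)$. By transposition, deleting $J_0$ next lowers it by at most the new scores of $J_0$, whose sum is at most $\psi(J_0)$. This proves (a).

For (b), let $M=B^\top B+\lambda\,\mathrm{Id}$ and $Z=\sum_{i\in I_0}B_i^\top B_i$. Concavity gives
$$\ln\det(M-Z)\le\ln\det M-\operatorname{tr}(M^{-1}Z)=\ln\det M-\varphi(I_0).$$
Deleting columns as well can only lower $D_\lambda$ further. The bound with $\psi(J_0)$ follows by transposition.

For (c), bound the first $\ell$ terms of $R_\lambda$ by $1$ and the others by $\sigma_j^2/\lambda$.

For (d), let $T=T_\ell(B)$ and $s=\sigma_{\ell+1}^2\le T$. The case $T=0$ is trivial. Otherwise,
$$R_\lambda(B)\ge\frac{\ell s+T}{s+\lambda}=\ell+\frac{T-\ell\lambda}{s+\lambda}.$$
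This gives the first claim. If $T\ge(2\ell+1)\lambda$, then $T-\ell\lambda\ge(T+\lambda)/2$, which gives the second. □

**Lemma 2.** *The point $(d,e,\rho)$ of any partition with ranks satisfies every inequality (5).*

**Proof.** Let $S$ be the cluster of $c$, and let $B'$ keep the rows and columns of $B$ that lie in $S$. Restricting and rescaling the truncated SVD of $A_S$ shows that $T_{\rho_c}(B')\le\sum_{i\in I}y_ie_i$. By Lemma 1(c),
$$R_\lambda(B')\le\rho_c+\lambda^{-1}\sum_{i\in I}y_ie_i.$$
The deleted rows and columns are exactly those at distance $1$ from $c$, so Lemma 1(a) gives (5). □

Conversely, these inequalities force a small error on every small ball of a fractional point.

**Lemma 3.** *If $I\cup J\subseteq\mathrm{Ball}(c,\delta)$ and the test $(c,I,J,y)$ passes, then*
$$T_{\ell_c}(B)\le\frac2\delta\sum_{i\in I}y_ie_i.$$

**Proof.** Write $\ell=\ell_c$ and $T=T_\ell(B)$, and assume $T>0$. Choose $\lambda\in\mathcal G$ with $T/2<(2\ell+1)\lambda\le T$. Lemma 1(d) gives $R_\lambda(B)\ge\ell+\frac12$. The first two sums in (5) total at most $2\delta R_\lambda(B)$. Hence, by (3),
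$$\frac1\lambda\sum_{i\in I}y_ie_i\ge(1-2\delta)(\ell+\tfrac12)-\rho_c\ge\delta(2\ell+1).$$
Multiplying by $\lambda$ proves the claim. □

### 4.2 Error Bound of Inter-Graph

In the next two theorems the input is rational and the expected running time is polynomial in its length. The guarantees always hold. The algorithms return the partition and ranks, and the blocks are the corresponding truncated SVDs.

**Theorem 1.** *Given a $t$-neighbor matrix and $\mu>0$, one can find a representation whose cost is at most $O(\log2t)$ times the minimum over all representations.*

**Theorem 2.** *Given any square matrix $A$ and integers $r\ge1$ and $0\le p\le r$, one can find a partition and a block diagonal matrix $\hat A$, with blocks of rank at most $r+p$, such that*
$$\|A-\hat A\|_F^2\le O\!\left(\frac{r}{p+1}\log2r\right)\min_{A^*}\|A-A^*\|_F^2.$$
*The minimum is over all matrices that are block diagonal for some partition and have blocks of rank at most $r$.*

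**Proof of Theorems 1 and 2.** These are Settings I and II. The main step shows that a ball contains few points of $\mathcal N$, however many vertices it contains.

**Lemma 4.** *If the tests in Step 2 of Algorithm 1 pass, then $|I_c|\le Q$ for every $c$.*

*Proof of Lemma 4.* The sets $J_u$ are disjoint by the triangle inequality. For $u\in I_c$ they lie in $\mathrm{Ball}(c,\delta)$. By (6),
$$\sum_{j\notin J_u}w'_{uj}\le\frac8\delta\sum_jw'_{uj}d_{uj}\le0.08\,W_u.\tag{8}$$
Let $B$ be the matrix tested at $c$. Lemma 3 and (6) give $T_{\ell_c}(B)\le0.02|I|$.

Write $B=B_0+F$, where row $u$ of $B_0$ keeps only the entries in $J_u$. The rows of $B_0$ are orthogonal. Each has squared norm at least $0.92$, by (8) and $A_{uj}^2\ge w'_{uj}$. In Setting I, $F=0$ because $I$ is independent. In Setting II, (8) gives $\|F\|_F^2\le0.08|I|$.

The quantity $\sqrt{T_\ell}$ is a distance to a set of matrices, so it is 1-Lipschitz in the Frobenius norm. If $|I|>2\ell_c$, then $T_{\ell_c}(B_0)\ge0.46|I|$, and
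$$T_{\ell_c}(B)\ge(\sqrt{0.46}-\sqrt{0.08})^2|I|>0.15|I|.$$
This is a contradiction. Thus $|I|\le2\ell_c$, which settles Setting II.

In Setting I, each $J_u$ has at most $t$ elements. The set $I_c\cup\bigcup_{u\in I_c}J_u$ therefore spans at most $2t(t+1)|I_c|$ nonzero entries. Each entry creates at most one edge in Step 2, so that graph has average degree at most $4t(t+1)$. The greedy form of Turán's bound gives $|I|\ge|I_c|/(2t+1)^2$. Since $\ell_c\le8t$, the lemma follows. □

*Inter-graph cost.* We follow the analysis of [16]. Let $i$ be anchored. By maximality of $\mathcal N$, it is always assigned in Step 3.

Suppose $d_{ij}\le\delta/4$. Only points of $I_i$ can reach $i$ or $j$. List them in increasing order of $\min(d_{ui},d_{uj})$. If $i$ and $j$ are separated, then the first point in the random order that reaches either of them reaches exactly one. For the $s$th point on the list to do this, the radius must fall in an interval of length at most $d_{ij}$, and this point must precede the previous $s-1$ in the random order. Therefore
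$$\Pr[i,j\text{ separated}]\le4H_Q\,d_{ij}/\delta.$$
For $d_{ij}>\delta/4$ this bound is trivial.

The vertices that are not anchored satisfy $\sum W_i\le100\Lambda/\delta$. Hence
$$\mathbb E\,\mathrm{cut}_w(\mathcal P)\le2\,\mathbb E\,\mathrm{cut}_{w'}(\mathcal P)\le8(H_Q+25)\Lambda/\delta.$$
By Markov's inequality, Step 3 takes at most two trials in expectation.

*Intra-graph cost.* Every cluster has diameter at most $\delta$. If the tests in Step 4 pass, Lemma 3 bounds the error of cluster $S$ by $2e(S)/\delta$. In Setting I its size is $\ell_c|S|\le4\rho(S)$, and in Setting II size is free.

Thus Algorithm 1 returns either a violated inequality (5) or a solution of value $O(\delta^{-1}\log Q)\,\Lambda$. By Table 2, this factor is the one claimed in each theorem.

*Finding the fractional point.* For a target $\Lambda_0$, consider the polyhedron of fractional points that satisfy $\Lambda\le\Lambda_0$ and all inequalities (5) with the permitted $y$ and $\lambda$. Each inequality has polynomial encoding length. By Lemma 2, the polyhedron is nonempty whenever $\Lambda_0$ is at least the optimum.

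Given a separation oracle for such a polyhedron, the ellipsoid method finds a point in it or certifies emptiness in oracle-polynomial time [22, Section 6.4]. At each query, we first check the polynomially many constraints other than (5), and then run Algorithm 1. A failed check is a valid oracle answer. If nothing fails, we stop and return the rounded solution. No test fails at a point of the polyhedron, so this procedure succeeds whenever the polyhedron is nonempty.

The optimum is zero or lies in the range of $\mathcal G$. Try $\Lambda_0\in\{0\}\cup\mathcal G$ in increasing order. The first success has $\Lambda_0$ at most twice the optimum. □

**Remarks.** In Theorem 1 the logarithm affects only the inter-graph, since the intra-graph costs a constant times the optimum. Theorem 2 also covers a rectangular matrix $M$ whose rows and columns are clustered separately, by taking $A=\begin{pmatrix}0&M\\0&0\end{pmatrix}$.

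### 4.3 Time Complexity

We now analyze Algorithm 2. We count exact arithmetic operations and random samples at unit cost, and charge $O(a^2b)$ for the SVD of a dense $a\times b$ matrix with $a\le b$.

**Theorem 3.** *Let $A$ be an $m\times m$ matrix with $z$ nonzero entries, and let $0\le w_{ij}\le A_{ij}^2$. Let $r,p\ge1$, $\ell=r+p\le m$ and $1/m\le\varepsilon\le1$. Fix $\kappa>0$ and put $\eta=m^{-\kappa}\|A\|_F^2$. With probability at least $1-1/m$, Algorithm 2 uses*
$$O\!\left(\frac{\ell}{\varepsilon p}\,(z\ell+m\ell^2)\,\mathrm{polylog}\,m\right)$$
*operations and returns a partition $\mathcal P$ with the following property. For every partition $\mathcal P^*$, with $\Gamma=\sum_{S\in\mathcal P^*}T_r(A_S)+\varepsilon\,\mathrm{cut}_w(\mathcal P^*)$,*
$$\sum_{S\in\mathcal P}T_\ell(A_S)\le(1+\varepsilon)\left(1+\frac rp\right)\Gamma+\eta,\qquad
\mathrm{cut}_w(\mathcal P)\le O\!\left(\frac{\ell\log^5m}{\varepsilon p}\right)\Gamma+\eta.$$

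**Proof.** We first supply the estimates used in each round.

**Lemma 5.** *Let $z_X$ be the number of nonzero entries in the rows $X$. Estimates $b_i\le\tilde b_i\le Cb_i$ can be computed in $O((z_X\ell+|X|\ell^2)\,\mathrm{polylog}\,m)$ operations, with any fixed inverse-polynomial failure probability.*

*Proof of Lemma 5.* If $|X|=O(\ell+\log m)$, use the SVD. Otherwise let $B=A_X$, and multiply $B$ by a random sign matrix with $O(\ell)$ columns. With constant probability, the best rank-$\ell$ approximation of $B$ in the range of the product has squared error at most $2T_\ell(B)$ [23]. The least error over $O(\log m)$ trials thus gives a value $\lambda$ within a factor $2$ of $\lambda(X)$. This changes each score by at most a factor $2$. If the error is zero, return $\tilde b=0$.

Put $M=BB^\top+\lambda\,\mathrm{Id}$. The matrix $\Sigma=M^{-1/2}BB^\top M^{-1/2}$ has norm at most $1$ and trace $O(\ell)$. For $\|\Sigma\|\le1$, the sample covariance of $s=O(\operatorname{tr}\Sigma+u)$ Gaussian vectors with covariance $\Sigma$ is within $1/2$ of $\Sigma$ in operator norm, with probability at least $1-e^{-u}$ [24].

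So for a standard Gaussian matrix $\Omega$ with $s=O(\ell+\log m)$ columns, $Y=B\Omega/\sqrt s$ satisfies
$$\tfrac12M\preceq YY^\top+\lambda\,\mathrm{Id}\preceq\tfrac32M.$$
The score $a^\top M^{-1}a$ of a column $a$ is therefore within a constant factor of $a^\top(YY^\top+\lambda\,\mathrm{Id})^{-1}a$. The Woodbury identity evaluates all these values in $O(z_Xs+|X|s^2)$ operations. Transpose to treat the rows, and scale up by a constant. □

Assume from now on that the tree and all estimates are correct. The round count below justifies the union bound.

*A linear certificate.* Fix $\mathcal P^*$, and let $e$ be its vector of row errors at rank $r$. Lemma 1(c) and (d) give $\ell\le R_{\lambda(X)}(A_X)\le2\ell$ when $f(X)>0$. Hence
$$2f(X)\le b(X)\le4f(X).\tag{9}$$
For $S\in\mathcal P^*$, apply Lemma 2 with $c\in S$, $I=J=X$ and $y=1$. Multiplying by $\lambda(X)$ gives
$$b(X\setminus S)+e(X)\ge\frac p\ell f(X).\tag{10}$$
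Both (9) and (10) are trivial when $f(X)=0$.

*Charging the rounds.* Let $F^*$ be the union of the edge sets that Fact 1 provides for the clusters of $\mathcal P^*$. Its total load never exceeds
$$\beta\,\mathrm{cap}(F^*)\le\varepsilon\big(\mathrm{cut}_w(\mathcal P^*)+m^2\zeta\big).$$

Consider a round on $X$ of duration $\Delta$. The leaves joined to the top of the component by paths avoiding $F^*$ all lie in a single cluster $S\in\mathcal P^*$. If there are none, choose any $S$. Every leaf of $X\setminus S$ then lies below an edge of $F^*$ in this component. If such a leaf has $s_i\ge\Delta$, it contributes $\Delta\tilde b_i$ to the load of that edge.

By the choice of $\Delta$, the leaves with $s_i<\Delta$ have weight less than $\gamma\tilde b(X)\le\varepsilon pf(X)/(2\ell)$. Together with (10), this yields
$$(\text{load added to }F^*)+\Delta\,e(X)\ge\left(1-\frac\varepsilon2\right)\frac p\ell\,\Delta f(X).$$
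The durations of the rounds containing any one leaf sum to at most $1$. Summing over all rounds,
$$U:=\sum_{\text{rounds}}\Delta f(X)\le(1+\varepsilon)\frac\ell p\,(\Gamma+m^2\zeta).\tag{11}$$

*Intra-graph error.* Restricting a rank-$\ell$ approximation of $A_X$ shows that $\sum_jf(X_j)\le f(X)$ for disjoint subsets $X_j\subseteq X$. For each output cluster that was not retired, the rounds containing it have total duration exactly $1$. So these clusters have total error at most $U$. By (9), each retired cluster has error at most $\zeta$. The total is at most $U+m\zeta$.

*Inter-graph cost.* A separated pair has a deleted edge on its tree path, and is counted in the capacity of that edge. Deleted edges are full, and a round adds total load at most $h\Delta\tilde b(X)\le4Ch\Delta f(X)$. Thus
$$\mathrm{cut}_w(\mathcal P)\le4ChU/\beta=O(\varepsilon^{-1}\log^5m)\,U.$$
For a small enough inverse power $\zeta$, (11) now gives both inequalities of the theorem.

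*Number of rounds.* Fix a leaf. The top node of its component changes at most $h$ times. While the top is fixed, $X$ shrinks and $\lambda(X)$ does not increase. Until retirement, $\lambda(X)$ lies between $\zeta/(4C\ell)$ and $1$. It therefore visits $O(\log m)$ dyadic intervals $[\lambda_0,2\lambda_0)$.

Within one such interval,
$$0\le D_{\lambda_0}(A_X)\le\ell\ln(1+1/\lambda_0)+T_\ell(A_X)/\lambda_0=O(\ell\log m).$$
Every round that neither retires the component nor brings its clock to $1$ detaches leaves of $\tilde b$-weight at least $2\gamma f(X)$. Their row and column scores total at least $2\gamma\ell/C$, and the scores at $\lambda_0$ are no smaller. By Lemma 1(b), $D_{\lambda_0}$ drops by at least $\gamma\ell/C$.

Each leaf therefore takes part in $O(\gamma^{-1}\log^3m)$ rounds. The tree operations in a round take $O(|X|\,\mathrm{polylog}\,m)$ time, since only edges above leaves of $X$ matter. Lemma 5 completes the proof. □

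**Remarks.** For a *given* partition, the bound of [4] used in [1] loses the factor $1+r/(p-1)$ in intra-graph error. Theorem 3 has essentially the same factor relative to the benchmark $\Gamma$ of the *best* partition. Its inter-graph cost is the dropped mass when $w_{ij}=A_{ij}^2$. When $w_{ij}=\min(A_{ij}^2,\mu)$, it is the dropped mass plus the price of the stored entries.

### 4.4 Space Consumption

Theorem 1 can also be stated in terms of budgets.

**Corollary 1.** *Let $M,E>0$ be given. If a $t$-neighbor matrix has a representation of size at most $M$ and squared error at most $E$, then one of size $O(M\log2t)$ and squared error $O(E\log2t)$ can be found in expected polynomial time.*

**Proof.** At $\mu=E/M$ the optimal cost is at most $2E$. By Theorem 1, both the squared error and $\mu$ times the size of the output are $O(E\log2t)$. □

In particular, the algorithm competes with the method of [1] under every choice of clustering method, number of clusters and target rank.

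## 5 Hardness of Approximation

In *minimum multicut*, one deletes as few edges as possible from an undirected graph so as to disconnect each of a given set of demand pairs. To our knowledge, the best polynomial-time ratio on $n$ vertices is still $O(\log n)$ [25]. Every constant ratio is NP-hard under the Unique Games Conjecture [26], a proof of which has recently been announced [27].

**Theorem 4.** *Suppose the minimum cost of a representation of a symmetric nonnegative $m\times m$ matrix can be approximated within $a(m)$ in polynomial time. Then minimum multicut on $n$ vertices can be approximated within $5a(n^7)$ in polynomial time.*

**Proof.** Assume $n\ge5$ and that the optimal multicut has size $x^*\ge1$. Put $q=n^6$ and $\nu=n^{-4}$, so that $n^2q=\nu q^2$. Replace each vertex by a *cloud* of $q$ vertices, and let $\mathbf 1$ be the $q\times q$ all-ones matrix. The block of $A$ within each cloud is $\mathbf 1$. The block between distinct clouds $u$ and $v$ is
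$$\sqrt\nu\,[uv\text{ is an edge}]\,\mathbf 1+q\,[uv\text{ is a demand}]\,\mathrm{Id}.$$
Take $\mu=1$.

First, group the clouds by the components of an optimal multicut. No cluster contains a demand pair, so each has rank at most $n$. Storing the intra-graph exactly costs at most $n^2q$. The diagonals of the demand blocks cost at most $n^2q$, and the other inter-graph entries cost at most $2\nu q^2x^*$. The optimal cost is thus at most $4\nu q^2x^*$.

Conversely, take any representation, of cost $K$. We extract a multicut of size at most $K/(0.81\nu q^2)$. If $K\ge q^2/20$, deleting all edges suffices, because $n^2\le n^4/20$. So assume $K<q^2/20$.

Each cloud has a *main cluster* containing at least $0.9q$ of its vertices. Otherwise at least $0.1q^2$ of its unit entries would be cut, at cost $1$ each.

The two clouds of a demand pair have different main clusters. Indeed, a common main cluster $S$ would contain a submatrix $q\,\mathrm{Id}+s\mathbf 1$, with $s\ge0$, of order at least $0.8q$. Then $A_S$ would have at least $0.8q$ singular values of size at least $q$. Each costs at least $q^2$ if dropped and $|S|\ge q$ if kept, which contradicts $K<q^2/20$.

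Grouping the original vertices by main cluster therefore gives a multicut. Each of its edges accounts for at least $0.81q^2$ inter-graph entries, each costing at least $\nu$. This gives the claimed size, and $4/0.81<5$. □

**Remarks.** Up to a constant factor, the same hardness holds for Gaussian $t$-NN graphs. Obtain $A'$ from $A$ by setting the diagonal to zero and adding $1/m$ to all other entries. Since $\|A-A'\|_F^2\le2m$, the cost of a representation for either matrix is at most twice its cost for the other plus $4m\le\nu q^2$.

For large $Z$, the numbers $Z-\ln A'_{ij}$ are the squared distances of a slightly perturbed regular simplex. Hence $A'$ is a scalar multiple of a Gaussian $t$-NN graph with $t=m-1$. So a ratio $o(\log t)$ in Theorem 1, even for these graphs, would give a ratio $o(\log n)$ for multicut.

## 6 Conclusions

The partition in an intra- and inter-graph approximation can be chosen with a guarantee against all other partitions. Linear inequalities built from ridge leverage scores give an $O(\log2t)$ approximation of the tradeoff between memory and error, and a near-linear time algorithm at fixed rank. Improving the order of the logarithm requires progress on minimum multicut.

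These results are theoretical. We report no experiments, and the constants and logarithmic factors in the running times are large. It remains open whether the ratio of Theorem 1 can be reached in near-linear time, and whether similar guarantees hold when the number of clusters is prescribed.
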